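# Entanglement against a Fully Informed Jammer: One Bit per Block on the Bosonic Arbitrarily Varying Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entangled light has been proposed as a defense against jamming on a beam splitter, but classically correlated light can replace it in that proposal. We show that entanglement becomes indispensable once the sender has no secrets. In our model the codewords are pure states of bounded mean energy. The jammer knows which state is sent and may inject any state of bounded total photon number. Suppose the jammer's power at the receiver is positive and below that of the sender. Then entangled codewords and collective decoding achieve the full thermal-loss capacity $\bar C$, without shared or private randomness. If entanglement is confined to consecutive blocks of $b$ pulses, the capacity is strictly smaller for every $b$ and equals $\bar C-(1+o(1))/b$. Asymptotically, the jammer's knowledge thus costs exactly one bit per block.

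**Index Terms:** Arbitrarily varying channel, bosonic channel, cat states, informed jammer, superadditivity

## I. Introduction

The Arbitrarily Varying Channel (AVC) [1] describes a link whose noise is selected by an adversary. For the classical Gaussian AVC, a jammer who is ignorant of the message and weaker than the sender does no more harm than Gaussian noise [2]. A jammer who knows the codeword is more dangerous. He can subtract part of the signal, and he prevents all communication as soon as he has more than half of the sender's power [3], [4]. Private randomness at the encoder repairs this, because the message then no longer determines the codeword [5]. Mixed codewords play the same role for finite quantum AVCs [6]. Informed jammers on finite classical-quantum channels were treated in [7], with the help of a secret key.

In the optical AVC, sender and jammer feed the two ports of a beam splitter of transmissivity $\eta$, with $E$ and $P$ photons per pulse [8]. Seitz and Nötzel [9] recently proved that the thermal-loss capacity

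$$\bar C=g\big(\eta E+(1-\eta)P\big)-g\big((1-\eta)P\big),\qquad g(x)=(x+1)\log(x+1)-x\log x,$$

is achievable against arbitrary energy-limited quantum jammers. They use logarithmically many secret shared bits and assume that the jammer does not know the message.

Nötzel and Seitz [10] showed, for a jammer with three possible signals, how a two-mode squeezed state can replace the shared bits. The sender measures the half he keeps and uses the outcome to flip the sign of a later signal $|\pm\alpha\rangle$. This protocol relies on an outcome that the jammer does not know. Entanglement is not essential to it, and classically correlated light works as well [11].

This suggests the following question: *If the jammer learns every coin toss and every measurement outcome of the sender, can entanglement still protect the transmission, and over how many pulses must it extend?*

We answer it for pure codewords and $0<(1-\eta)P<\eta E$. The sign flip of [10] is carried out in superposition, jointly on $b$ pulses, by sending the cat states

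$$|\psi_c\rangle=\tfrac1{\sqrt2}\big(|c\rangle+i|-c\rangle\big),\qquad c\in\mathbb C^b. \tag{1}$$

No record of the sign exists, so the jammer cannot subtract the signal. The receiver pays one bit per block for the unknown sign. We prove that no other choice of states does asymptotically better: the capacity $C_b$ of codes entangled only within consecutive blocks of $b$ pulses satisfies

$$C_b<\bar C\quad\text{for all } b,\qquad \lim_{b\to\infty}b\,(\bar C-C_b)=1 .$$

In this range of powers, the rate of [9] therefore needs neither a key nor an uninformed jammer. Moreover, entanglement between pulses strictly increases the capacity, and no finite block size exhausts the gain. Against thermal noise, it brings no gain at all [12].

After the preliminaries, we analyze the signaling procedure based on (1). We then state and prove the main result. The Appendix contains the coding theorem we need, a quantum version of a bound of Csiszár and Körner [13].

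## II. Preliminaries

### A. Notation

Sets are written in boldface, and $\pi$ is the uniform distribution when used as a distribution. Logarithms are to base 2. We write $H$ for the von Neumann entropy, $h$ for the binary entropy, $D(\cdot\|\cdot)$ for the relative entropy, and $I(r)$ for the mutual information of a joint distribution $r$. The Holevo quantity of a random state $\omega$ is $\chi(\omega)=H(\mathbb E\omega)-\mathbb EH(\omega)$.

We fix $0<\eta<1$ and $E,P>0$, and set

$$\eta'=1-\eta,\qquad \nu=\eta'P,\qquad \tau=\eta E+\nu,$$

so that $\bar C=g(\tau)-g(\nu)$. Outside the Appendix, constants in $O(\cdot)$ depend only on $\eta,E,P$.

### B. Arbitrarily Varying Channels

Let $\hat N$ be the total photon number, and let $\mathcal N(\rho,\sigma)$ be the state received when $\rho\otimes\sigma$ enters the beam splitter. A code of length $n$ consists of pure $n$-mode states $\psi_1,\dots,\psi_M$ with $\operatorname{tr}\psi_m\hat N\le nE$ and a POVM $(\Pi_m)$. Its error is

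$$P_e=\max_m\ \sup_\sigma\ \big(1-\operatorname{tr}\Pi_m\,\mathcal N(\psi_m,\sigma)\big).$$

The supremum runs over all *admissible* states, meaning those supported on $\hat N\le nP$. Thus $\sigma$ may depend on $m$ and may be entangled across all pulses. Purity expresses that the sender holds no record, classical or quantum, that is hidden from the jammer.

In a *$b$-block code*, $n=kb$ and $\psi_m=\psi_{m,1}\otimes\dots\otimes\psi_{m,k}$, where $\psi_{m,j}$ occupies the $j$-th group of $b$ consecutive modes. A rate $R$ is achievable if there are codes with $P_e\to0$ and $\liminf\frac1n\log M\ge R$. The supremum of achievable rates is $C_b$ for $b$-block codes and $C_\infty$ for unrestricted codes.

Two quantities describe a finite alphabet. Let $(W_x)_{x\in\mathbf X}$ be channels from $b$ jammer modes to $b$ output modes, and let $\Lambda>0$. With $x$ uniform on $\mathbf X$, put

$$I_*=\inf\big\{\chi(W_x(\sigma_x)):\ \mathbb E\operatorname{tr}\sigma_x\hat N\le\Lambda\big\}.$$

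A distribution $r$ on $\mathbf X^2$ with uniform marginals is *confusable* if there are two families of states $(\sigma_{xx'})$ and $(\sigma'_{xx'})$, each with $r$-averaged photon number at most $\Lambda$, such that

$$W_x(\sigma_{xx'})=W_{x'}(\sigma'_{xx'})\quad\text{whenever } r(x,x')>0 .$$

We let $J$ be the infimum of $I(r)$ over confusable $r$.

### C. Quantum Optics

*Beam Splitter:* Let $\hat D(\xi)$ be the displacement operator and $\varphi_\rho(\xi)=\operatorname{tr}\rho\hat D(\xi)$. Then

$$\varphi_{\mathcal N(\rho,\sigma)}(\xi)=\varphi_\rho(\sqrt\eta\,\xi)\,\varphi_\sigma(\sqrt{\eta'}\,\xi). \tag{2}$$

For $c\ne0$ let $\hat c=c/|c|$, and let $\hat q_c=(\hat a+\hat a^\dagger)/2$, where $\hat a$ belongs to the mode $\hat c$. Then $\hat D(it\hat c)=e^{2it\hat q_c}$ and $\hat q_c^2\le\hat N+\frac12$.

*Thermal States:* The thermal state $S_x$ with mean photon number $x$ satisfies

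$$-\log S_x^{\otimes b}=b\log(1+x)+g'(x)\hat N,\qquad g(x)=\log(1+x)+xg'(x). \tag{3}$$

The thermal-loss channel $\Phi_\nu=\mathcal N(\cdot,S_{\nu/\eta'}^{\otimes b})$ is a pure loss of transmissivity $\kappa=\eta/(1+\nu)$, followed by a quantum-limited amplifier of gain $1+\nu$. By [12], this amplifier has output entropy at least $bg(\nu)$ for every $b$-mode input of finite energy. Hence so does $\Phi_\nu$.

*Heterodyne Detection:* The outcome $A\in\mathbb C^b$ has as its mean the mean amplitude of the state. The law of $|A|^2$ is the mixture of the laws $\mathrm{Gamma}(b+j,1)$ with weights $\mathbb P(\hat N=j)$. A beam splitter transforms heterodyne outcomes as it transforms amplitudes, and the amplifier multiplies them by $\sqrt{1+\nu}$.

*Continuity of the Entropy:* If two $b$-mode states have trace distance $\epsilon$ and mean photon numbers at most $e$, then [14]

$$|H(\rho)-H(\rho')|\le2\epsilon b\,g\big(e/(\epsilon b)\big)+h(\epsilon). \tag{4}$$

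The right side is jointly concave in $(\epsilon,e)$ and vanishes as $\epsilon\to0$.

## III. Signaling Procedure

The states (1) are multimode versions of those of Yurke and Stoler [15]. They are normalized, have the photon statistics of $|c\rangle$, and have mean amplitude of norm $|c|e^{-2|c|^2}$. We first show that imitating one of them costs essentially its full energy, even when the transmitted state is close to it.

**Lemma 1.** If $\operatorname{Im}\langle c,c'\rangle\neq0$ and $\mathcal N(\psi_c,\sigma)=\mathcal N(\psi_{c'},\sigma')$, then $\eta'(\operatorname{tr}\sigma\hat N+\frac12)\ge\eta|c'|^2$.

*Proof.* We have

$$\varphi_{\psi_c}(\xi)=e^{-|\xi|^2/2}\Big[\cos\big(2\operatorname{Im}\langle c,\xi\rangle\big)+ie^{-2|c|^2}\sinh\big(2\operatorname{Re}\langle c,\xi\rangle\big)\Big].$$

At $\xi_0=i\pi c'/(4|c'|^2)$ the function $\varphi_{\psi_{c'}}$ vanishes and $\varphi_{\psi_c}$ does not. By (2), $\varphi_\sigma(\sqrt{\eta'/\eta}\,\xi_0)=0$. So the observable $U=\sqrt{\eta'/\eta}\;\hat q_{c'}/|c'|$ satisfies $\operatorname{tr}\sigma\cos(\pi U/2)=0$.

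Since $\cos(\pi u/2)\ge\frac\pi4(1-u^2)$ for all real $u$, we get $\operatorname{tr}\sigma U^2\ge1$. This step is the Mandelstam–Tamm bound [16]. Now use $\hat q_{c'}^2\le\hat N+\frac12$. ∎

For the rest of this section let $b$ be large, and set

$$s=b^{-1/2},\qquad E_b=E-s/b,\qquad\Lambda=bP+s .$$

Let $c$ be a circular Gaussian vector with variance $E_b$ per coordinate, conditioned on $bE/2\le|c|^2\le2bE$. The condition fails with exponentially small probability, so $\mathbb E|c|^2=bE-s$ up to an exponentially small term.

**Lemma 2.** Let $\sigma$ be a random state, depending on $c$ in any way, with $\mathbb E\operatorname{tr}\sigma\hat N\le\Lambda$. Then $\omega=\mathcal N(\psi_c,\sigma)$ satisfies $\chi(\omega)\ge b\bar C-1-O(s)$.

*Proof.* A quantum jammer can make the two branches of (1) interfere at the receiver, so we cannot simply replace $\psi_c$ by a mixture. We remove the interference by slightly blurring a reference state.

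Let $\theta_z=\hat D(\sqrt\eta z)S_\nu^{\otimes b}\hat D(\sqrt\eta z)^\dagger$, and let $t$ be an independent real centered Gaussian of variance $s$. Define

$$\vartheta_c=\tfrac12(\theta_c+\theta_{-c}),\qquad \tilde\vartheta_c=\tfrac12\,\mathbb E_t\,(\theta_{c+it\hat c}+\theta_{-c+it\hat c}).$$

Put $\bar\omega=\mathbb E\omega$ and $w=\eta'\,\mathbb E\operatorname{tr}\sigma\hat N\le b\nu+s$. Joint convexity gives $\mathbb ED(\omega\|\tilde\vartheta_c)\ge D(\bar\omega\|\mathbb E\tilde\vartheta_c)$, that is,

$$\chi(\omega)\ge-\operatorname{tr}\bar\omega\log\mathbb E\tilde\vartheta_c+\mathbb E\operatorname{tr}\omega\log\tilde\vartheta_c . \tag{5}$$

Consider the first term. The vector $\pm c+it\hat c$ is isotropic, with squared norm $|c|^2+t^2$. Shifting the Gamma density proportional to $u^{b-1}e^{-u/E_b}$ to the right by $t^2$ increases it by a factor of at most $e^{t^2/E_b}$. Since $\mathbb Ee^{t^2/E_b}=1+O(s)$, the law of the vector is at most $1+O(s)$ times the unconditioned Gaussian law. Hence

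$$\mathbb E\tilde\vartheta_c\le(1+O(s))\,S_{\tau_b}^{\otimes b},\qquad\tau_b=\eta E_b+\nu .$$

The mean amplitude of $\psi_c$ is exponentially small, so $\operatorname{tr}\bar\omega\hat N=\eta bE_b+w+O(s)$. Operator monotonicity of the logarithm and (3) give

$$-\operatorname{tr}\bar\omega\log\mathbb E\tilde\vartheta_c\ge b\log(1+\tau_b)+g'(\tau_b)(\eta bE_b+w)-O(s). \tag{6}$$

For the second term, write $\hat D_t=\hat D(it\hat c)$ and $\tilde\psi_c=\mathbb E_t\hat D_t\psi_c\hat D_t^\dagger$. Operator convexity of $-\log$, displacement covariance and the symmetry of $t$ give

$$-\operatorname{tr}\omega\log\tilde\vartheta_c\le-\operatorname{tr}\mathcal N(\tilde\psi_c,\sigma)\log\vartheta_c . \tag{7}$$

With $c_1=(1-4s)c$ we have the identity

$$\mathbb E_t\,\hat D_t|c\rangle\langle-c|\hat D_t^\dagger=e^{-8s(1-4s)|c|^2}\;\mathbb E_t\,e^{-4it|c|}\hat D_t|c_1\rangle\langle-c_1|\hat D_t^\dagger .$$

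Indeed, the modes orthogonal to $c$ are in the vacuum, and in the $\hat q_c$ representation both sides have the kernel

$$\sqrt{2/\pi}\,\exp\big(-(q-|c|)^2-(q'+|c|)^2-2s(q-q')^2\big).$$

Using $|u\rangle\langle v|+|v\rangle\langle u|\le|u\rangle\langle u|+|v\rangle\langle v|$, $s\le\frac18$ and $|c|^2\ge bE/2$, we obtain

$$\tilde\psi_c\le\tfrac12\sum_\pm\mathbb E_t\,\hat D_t\Big(|\pm c\rangle\langle\pm c|+e^{-2E\sqrt b}\,|\pm c_1\rangle\langle\pm c_1|\Big)\hat D_t^\dagger .$$

We insert this into (7) and use $0\le-\log\vartheta_c\le1-\log\theta_{\pm c}$, with the matching sign in each term. By (3), the input $\hat D_t|\pm c\rangle$ contributes, after averaging over $t$, at most

$$1+b\log(1+\nu)+g'(\nu)\big(\eta s+\eta'\operatorname{tr}\sigma\hat N\big).$$

The terms with $c_1$ contribute $e^{-2E\sqrt b}\,O(b+\operatorname{tr}\sigma\hat N)$. Therefore

$$-\mathbb E\operatorname{tr}\omega\log\tilde\vartheta_c\le1+b\log(1+\nu)+g'(\nu)w+O(s). \tag{8}$$

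Since $g'(\tau_b)<g'(\nu)$, the lower bound obtained from (5), (6) and (8) decreases in $w$. At $w=b\nu+s$ it is $bg(\tau_b)-bg(\nu)-1-O(s)=b\bar C-1-O(s)$. ∎

**Lemma 3.** Let $\eta'P<\eta E$. For all large $b$ there is a finite set $\mathbf X\subset\mathbb C^b$, with average squared norm at most $bE$, for which the channels $W_x=\mathcal N(\psi_x,\cdot)$ satisfy $\min\{I_*,J\}\ge b\bar C-1-O(s)$.

*Proof.* Let $\mathbf X$ consist of the first $K$ terms of a sequence of independent samples of $c$. Almost surely the following hold:

- $\operatorname{Im}\langle x,x'\rangle\ne0$ for distinct $x,x'\in\mathbf X$.
- For large $K$, the average of $|x|^2$ lies in $[bE-1,bE]$.
- A uniform $x\in\mathbf X$ can be coupled to $c$ so that $\mathbb E\|\psi_x-\psi_c\|_1\to0$ as $K\to\infty$.

By (4) and Jensen's inequality, $\chi(\mathcal N(\psi_x,\sigma_x))-\chi(\mathcal N(\psi_c,\sigma_x))\to0$ uniformly over the families $(\sigma_x)$ allowed in $I_*$. Lemma 2 then gives the bound on $I_*$ for large $K$.

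Let $r$ be confusable, and let $p$ be its mass on the diagonal. Averaging Lemma 1 over the pairs $x\ne x'$ gives

$$\eta'(\Lambda+\tfrac12)\ge\eta\,(bE-1-2bEp).$$

For large $b$ this forces $p\ge p_0$, with $p_0>0$ independent of $K$. Fano's inequality yields $J\ge p_0\log K-1$, which exceeds $b\bar C$ for large $K$. ∎

## IV. Main Result and Proof

The signaling procedure of Section III is optimal to first order in $1/b$.

**Theorem 4.** Let $0<\eta<1$ and $E,P>0$, and consider the pure-state codes of Section II-B.

1. We have $C_\infty\le\bar C$, and $C_b<\bar C$ for every $b\ge1$. As $b\to\infty$,
$$C_b\le\bar C-\frac1b+O\big(b^{-3/2}\log b\big).$$
2. If $(1-\eta)P<\eta E$, then
$$C_b\ge\bar C-\frac1b-O\big(b^{-3/2}\big).$$
In this case $C_\infty=\bar C$ and $b(\bar C-C_b)\to1$.

**Remark 5.** Coherent codewords achieve no positive rate once $\eta'P>\eta E/2$, by the classical argument [3]. Among $M$ amplitude vectors, two are at squared distance at most $2nEM/(M-1)$, and the jammer moves either one to their midpoint. For $\eta E/2<\eta'P<\eta E$, passing from coherent to entangled light thus raises the capacity from zero to $\bar C$.

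**Remark 6.** For the 50:50 beam splitter of [10], part 2 covers all $P<E$. If $P>E$, every code whose photon numbers have variance $o(n^2)$, as ours do, fails because the jammer can send a second codeword. We do not determine $C_\infty$ in general for $\eta'P\ge\eta E$, nor the exact value of $C_b$ for fixed $b$.

The proof uses three preliminary statements. The first turns Lemma 3 into a code. The other two drive the converse: a good code has almost no mean field, and a bright block without mean field produces an extra bit of entropy.

*Coding against an Informed Jammer:* For finite classical channels, a bound of the following form is due to [13].

**Proposition 7.** Let $0<R<\min\{I_*,J\}$, and let $k\to\infty$ through multiples of $|\mathbf X|$. There are at least $2^{kR}$ words $\mathbf x\in\mathbf X^k$ of type $\pi$ and a POVM that identifies $\mathbf x$ from $(W_{x_1}\otimes\dots\otimes W_{x_k})(\sigma)$ with error $o(1)$. The error bound is uniform over the words and over all $\sigma$ supported on $\hat N\le k\Lambda$.

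The proof is given in the Appendix.

*Cancelling the Mean Field:* Consider any sequence of codes achieving a rate $R=\bar C-\Delta$, and let $\mu_m\in\mathbb C^n$ be the mean amplitude of $\psi_m$. Since $|\mu_m|^2\le nE$, we may pass to subcodes of the same asymptotic rate in which all $|\mu_m|^2$ lie in an interval of length one. Let $u$ be the average of $|\mu_m|^2/n$.

**Lemma 8.** There is $c_0=c_0(\eta,E,P)>0$ such that $c_0u\le\Delta+o(1)$ as $n\to\infty$.

*Proof.* We adapt the scale-and-babble attack [4]. Fix $a>0$ with $a^2\eta E\le\nu/2$ and $ag'(\nu/2)\le g'(\tau)$. Put $\nu_n=\nu-a^2\eta u-n^{-1/4}$. The jammer sends $S_{\nu_n/\eta'}^{\otimes n}$, displaced by $-a\sqrt{\eta/\eta'}\,\mu_m$.

The photon number of this state has mean $nP-n^{3/4}/\eta'+O(1)$ and variance $O(n)$. So the state is within trace distance $o(1)$ of an admissible one, uniformly in $m$.

The average output has at most $n(\tau-2a\eta u)$ photons on average, and every output has entropy at least $ng(\nu_n)$. Fano's inequality, the Holevo bound and concavity of $g$ give

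$$R-o(1)\le g(\tau-2a\eta u)-g(\nu-a^2\eta u)\le\bar C-2a\eta u\,g'(\tau)+a^2\eta u\,g'(\nu/2).$$

Take $c_0=a\eta g'(\tau)$. ∎

*Entropy and Correlation:* We refine the entropy bound of [12] by measuring the lost light, in the spirit of [17].

**Lemma 9.** Let $\rho$ be a $b$-mode state of finite energy with heterodyne outcome $A$, and let $V$ be an independent standard circular Gaussian vector. Put $\lambda^2=(1+\nu)/\eta-1$ and

$$Y=A+\lambda V,\qquad Z=A-V/\lambda .$$

Then $\sqrt\eta\,Y$ is distributed as the heterodyne outcome of $\Phi_\nu(\rho)$, and

$$H(\Phi_\nu(\rho))\ge bg(\nu)+I(Y;Z).$$

*Proof.* Write $\Phi_\nu$ as loss followed by amplification. Heterodyne both the output and the light removed by the loss. Up to a sign, the two outcomes are jointly distributed as $(\sqrt\eta\,Y,\sqrt{1-\kappa}\,Z)$, where $V$ stems from the vacuum port.

Given $Z$, the output is still an output of the amplifier, so its entropy is at least $bg(\nu)$. The Holevo bound for this ensemble of conditional outputs gives $I(Y;Z)\le H(\Phi_\nu(\rho))-bg(\nu)$. ∎

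*Proof of Theorem 4.* For part 2, take $\mathbf X$ from Lemma 3. Given $n$, let $k$ be the largest multiple of $|\mathbf X|$ with $kb\le n$. Use the code of Proposition 7 on the first $kb$ modes and send the vacuum on the others. The codewords obey the energy constraint, and $nP\le k\Lambda$ for large $n$. This proves the lower bound for both $C_b$ and $C_\infty$. The last sentence of part 2 then follows from part 1.

For part 1, Lemma 8 gives $\Delta\ge0$, so $C_\infty\le\bar C$. Now take $b$-block codes achieving $R=\bar C-\Delta$, restricted to subcodes as above. Let $X=(m,j)$ be uniform, and let $\mu_X$ be the mean amplitude of $\psi_X$. Then $\mathbb E|\mu_X|^2=bu$, and $\mathbb E\operatorname{tr}\psi_X\hat N=be$ for some $e\le E$. Below, $o(1)$ refers to $n\to\infty$ at fixed $b$.

Let the jammer send undisplaced thermal light with $\nu_n=\nu-n^{-1/4}$, which is again nearly admissible. Put $\omega_X=\Phi_{\nu_n}(\psi_X)$ and $\bar\omega=\mathbb E\omega_X$. The output for each message is a product over blocks. Fano's inequality, the Holevo bound, and subadditivity and concavity of $H$ therefore give $bR\le\chi(\omega_X)+o(1)$. By (3),

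$$H(\bar\omega)=bg(\tau)-b\eta g'(\tau)(E-e)-D(\bar\omega\|S_\tau^{\otimes b})+o(1).$$

Given $X$, define $A,V,Y,Z$ by Lemma 9 with $\rho=\psi_X$ and noise $\nu_n$. We obtain

$$D(\bar\omega\|S_\tau^{\otimes b})+b\eta g'(\tau)(E-e)+I(Y;Z|X)\le b\Delta+o(1), \tag{9}$$

where all three terms on the left are nonnegative.

Let $(\tilde A,\tilde V,\tilde Z)$ be a conditionally independent copy of $(A,V,Z)$ given $X$. Then $I(Y;Z|X)$ is the relative entropy between the laws of $(X,Y,Z)$ and $(X,Y,\tilde Z)$. We distinguish these laws by the statistics

$$G=\operatorname{Re}\langle Y,Z\rangle,\qquad\tilde G=\operatorname{Re}\langle Y,\tilde Z\rangle,\qquad\text{for which}\quad\mathbb EG=be,\quad\mathbb E\tilde G=bu. \tag{10}$$

*Strict inequality.* Suppose $C_b=\bar C$. A diagonal choice of codes achieves $\Delta=0$. Then $u\to0$ by Lemma 8, and all terms in (9) vanish in the limit.

By Pinsker's inequality, $Y$ converges in total variation to a Gaussian vector. Its second moment converges to that of the limit because $e\to E$. Hence $|Y|^2$ is uniformly integrable. So is $|Z|^2$, since $Z=Y-(\lambda+1/\lambda)V$, and therefore so are $G$ and $\tilde G$.

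Since $I(Y;Z|X)\to0$, the total variation distance between the laws of $G$ and $\tilde G$ tends to zero. Thus $\mathbb EG-\mathbb E\tilde G\to0$. But (10) shows that this difference tends to $bE>0$, a contradiction.

*The missing bit.* We may assume $b\ge4$ and $b\Delta\le1$, and we take $n$ large. Then $u=O(1/b)$ by Lemma 8. Write $F\approx F'$ if $\mathbb E|F-F'|=O(\sqrt b)$.

If $\bar\omega$ were $S_\tau^{\otimes b}$, the variable $\Gamma=\eta|Y|^2/(1+\tau)$ would have the law $\mathrm{Gamma}(b,1)$. Under that law $\mathbb E\exp(|\Gamma-b|/\sqrt b)\le2\exp(1)$. By (9) and data processing, the true law of $\Gamma$ has relative entropy at most 2 with respect to it. The Donsker–Varadhan inequality gives $\Gamma\approx b$, that is,

$$|Y|^2\approx b(E+1+\lambda^2).$$

Also $|V|^2\approx b$ and $\operatorname{Re}\langle A,V\rangle\approx0$, because $V$ is independent of $A$ and $\mathbb E|A|^2\le b(E+1)$. It follows that

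$$|A|^2\approx b(E+1),\qquad G\approx|A|^2-|V|^2\approx bE. \tag{11}$$

In the same way,

$$\tilde G\approx\operatorname{Re}\langle A,\tilde A\rangle\approx\tfrac12|A+\tilde A|^2-b(E+1).$$

Given $X$, the vector $(A+\tilde A)/\sqrt2$ is itself a heterodyne outcome, obtained after mixing two copies of $\psi_X$ on a balanced beam splitter. Its squared norm therefore stochastically dominates $\mathrm{Gamma}(b,1)$. Hence the negative part of $\tilde G+bE$ has expectation $O(\sqrt b)$.

Let $f(y)$ be $\frac12(1+y/(bE))$, clipped to $[0,1]$. By (10), (11) and the last observation,

$$p:=\mathbb Ef(G)\ge1-O(b^{-1/2}),\qquad \tilde p:=\mathbb Ef(\tilde G)\le\tfrac12+\tfrac u{2E}+O(b^{-1/2})=\tfrac12+O(b^{-1/2}).$$

Data processing under the randomized test $f$ gives

$$I(Y;Z|X)\ge p\log(1/\tilde p)-h(p)\ge1-O(b^{-1/2}\log b).$$

With (9) this yields $b\Delta\ge1-O(b^{-1/2}\log b)$, which completes the proof. ∎

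## Appendix

We prove Proposition 7. The classical decoder [13] accepts a word if it fits the output and wins a comparison with every other word that fits. Exponentially many such comparisons cannot be measured one after another on a quantum state, so we combine them into a single operator inverse.

*Truncation:* Let the receiver replace each output block by the vacuum if it has more than $K$ photons, and then depolarize the remaining finite-dimensional space with probability $1/K$. These channels converge to the identity, pointwise in trace norm, as $K\to\infty$.

The set $\{\sigma\ge0:\operatorname{tr}\sigma\le1,\ \operatorname{tr}\sigma\hat N\le\Lambda\}$ is compact in trace norm. It contains the operators $\pi(x)\sigma_x$, $r(x,x')\sigma_{xx'}$ and $r(x,x')\sigma'_{xx'}$ from the definitions of $I_*$ and $J$. Take convergent subsequences of near-minimizers for the truncated channels. Since $\chi$ is lower semicontinuous and $I(r)$ is continuous, the lower limits of the truncated quantities are at least $I_*$ and $J$.

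We may thus assume that the outputs are finite-dimensional and of full rank. Fix $\delta\in(0,1)$ with $R+5\delta<\min\{I_*,J\}$. From now on, admissible means supported on $\hat N\le k\Lambda$.

*Mean Observables:* These are operators $\frac1k\sum_jG_j$, where $G_j$ is Hermitian, acts on block $j$, and has norm at most a constant $\ell\ge1$. Any two have a commutator of norm $O(1/k)$. By polynomial approximation, fixed continuous functions of them commute up to $o(1)$ in norm, uniformly.

They also obey a law of large numbers against entangled jammers. Let labels $y_1,\dots,y_k$ have type $r$, with a channel $W_y$ and an observable $G_y$ for each label. Put

$$v=\inf\Big\{\sum_yr(y)\operatorname{tr}G_yW_y(\sigma_y):\ \sum_yr(y)\operatorname{tr}\sigma_y\hat N\le\Lambda\Big\}.$$

Then, for every admissible state and $0<\epsilon\le1$,

$$\mathbb P\Big(\tfrac1k\sum_jG_{y_j}<v-\epsilon\Big)\le e^{-k\epsilon^2/(4\ell^2)}. \tag{12}$$

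To see this, note that $v$ is finite, convex and nonincreasing in $\Lambda$. It therefore has a subgradient $-\lambda\le0$ at $\Lambda>0$. The numbers $v_y=\inf_\sigma\operatorname{tr}\sigma(W_y^*(G_y)+\lambda\hat N)$ satisfy $\sum_yr(y)v_y\ge v+\lambda\Lambda$. For $0<t\le1/\ell$,

$$W_y^*(e^{-tG_y})\le1-tW_y^*(G_y)+t^2\ell^2\le\exp\big(-tv_y+t\lambda\hat N+t^2\ell^2\big).$$

Taking tensor products and using $\hat N\le k\Lambda$ bounds the expectation of $\exp(-t\sum_jG_{y_j})$ by $\exp(-tkv+kt^2\ell^2)$. Markov's inequality with $t=\epsilon/(2\ell^2)$ proves (12).

Below, $\Psi_{\mathbf x}$ denotes a purification of the output for the word $\mathbf x$ and an arbitrary admissible state. The sign $\simeq$ means equality up to $o(1)$ in norm, uniformly in the words and in that state.

*Tests for One Word:* Let $(\omega_x)$ be outputs attaining $I_*$, with average $\bar\omega$. The feasible output families form a compact convex set. Differentiating $\chi$ at the minimum shows that every feasible $(\omega'_x)$ obeys

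$$\sum_x\pi(x)\operatorname{tr}\omega'_x(\log\omega_x-\log\bar\omega)\ge I_* . \tag{13}$$

For $\mathbf x$ of type $\pi$ let $\omega_{\mathbf x}=\bigotimes_j\omega_{x_j}$. The mean observables $L_{\mathbf x}=-\frac1k\log\omega_{\mathbf x}$ and $\bar L=-\frac1k\log\bar\omega^{\otimes k}$ have spectra in a fixed compact interval.

Choose finitely many continuous real functions $\zeta_l$, supported in $[(l-1)\delta,(l+1)\delta]$, with $\sum_l\zeta_l^2=1$ on that interval. Choose a continuous $f:\mathbb R\to[0,1]$ that is 1 below $-I_*+2\delta$ and 0 above $-I_*+3\delta$. Define

$$T_{\mathbf x}=\sum_l\zeta_l(\bar L)\,f(L_{\mathbf x}-l\delta)\,\zeta_l(\bar L),\qquad0\le T_{\mathbf x}\le1 .$$

Let $f_0:\mathbb R\to[0,1]$ be continuous, 0 below $I_*-\delta$ and 1 above $I_*-\delta/2$. If $\bar L$ and $L_{\mathbf x}$ commuted, then $(1-T_{\mathbf x})f_0(\bar L-L_{\mathbf x})$ would vanish. Along any sequence of words they do commute in the C\*-algebra of bounded matrix sequences modulo null sequences. So this product is $o(1)$ in norm, uniformly. Together with (12) and (13), this gives

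$$T_{\mathbf x}\Psi_{\mathbf x}\simeq\Psi_{\mathbf x}. \tag{14}$$

Next, $f(L_{\mathbf x}-l\delta)\le2^{k(l\delta-I_*+3\delta)}\omega_{\mathbf x}$. For $\mathbf x$ uniform on the type class, $\mathbb E\omega_{\mathbf x}\le(k+1)^{|\mathbf X|}\bar\omega^{\otimes k}$. On the support of $\zeta_l(\bar L)$ we have $\bar\omega^{\otimes k}\le2^{-k(l-1)\delta}$. Therefore

$$\|\mathbb ET_{\mathbf x}\|\le(k+1)^{|\mathbf X|}\,2^{-k(I_*-4\delta)}. \tag{15}$$

*Tests for Two Words:* Call two words of type $\pi$ a *good pair* if their joint type $r$ has $I(r)\le R+\delta$. Such an $r$ is not confusable. Hence the two compact convex sets of operators

$$\bigoplus_{x,x'}r(x,x')W_x(\sigma_{xx'})\qquad\text{and}\qquad\bigoplus_{x,x'}r(x,x')W_{x'}(\sigma'_{xx'}),$$

taken over families of $r$-averaged photon number at most $\Lambda$, are disjoint. By the compactness used above, their distance in trace norm is at least some $4\epsilon_0>0$ that does not depend on $r$.

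The minimax theorem provides Hermitian contractions $G_{xx'}$ whose direct sum separates the two sets by $4\epsilon_0$, with the larger values on the first. Subtract the midpoint of this gap from $\frac1k\sum_jG_{x_jx_j'}$. Then apply a fixed continuous $[0,1]$-valued function that is 0 below $-\epsilon_0$ and 1 above $\epsilon_0$. By (12), the resulting operator $0\le Q_{\mathbf x\mathbf x'}\le1$ satisfies

$$Q_{\mathbf x\mathbf x'}\Psi_{\mathbf x}\simeq\Psi_{\mathbf x},\qquad Q_{\mathbf x\mathbf x'}\Psi_{\mathbf x'}\simeq0 . \tag{16}$$

All the operators $T$ and $Q$ commute up to $o(1)$.

*Decoder:* Fix a constant $\beta\ge1$. For a codebook in which all pairs are good, put

$$\Gamma_{\mathbf x}=T_{\mathbf x}\Big(1+\beta\sum_{\mathbf x'\ne\mathbf x}T_{\mathbf x'}Q_{\mathbf x'\mathbf x}T_{\mathbf x'}\Big)^{-1}T_{\mathbf x},$$

where the sum runs over the codebook. Let $(\Pi_{\mathbf x})$ be the square-root measurement of $(\Gamma_{\mathbf x})$. Since $0\le\Gamma_{\mathbf x}\le1$, the Hayashi–Nagaoka inequality [18] gives

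$$1-\Pi_{\mathbf x}\le2(1-\Gamma_{\mathbf x})+4\sum_{\mathbf x'\neq\mathbf x}\Gamma_{\mathbf x'}.$$

In $\Gamma_{\mathbf x}$ we use $(1+B)^{-1}\ge1-B$ for $B\ge0$. In $\Gamma_{\mathbf x'}$ we keep only the summand belonging to $\mathbf x$, which increases the inverse. This yields

$$1-\Pi_{\mathbf x}\le2(1-T_{\mathbf x}^2)+4\sum_{\mathbf x'\ne\mathbf x}F_{\mathbf x\mathbf x'}, \tag{17}$$

$$F_{\mathbf x\mathbf x'}=\beta\,T_{\mathbf x}T_{\mathbf x'}Q_{\mathbf x'\mathbf x}T_{\mathbf x'}T_{\mathbf x}+T_{\mathbf x'}\big(1+\beta T_{\mathbf x}Q_{\mathbf x\mathbf x'}T_{\mathbf x}\big)^{-1}T_{\mathbf x'} .$$

Each $F_{\mathbf x\mathbf x'}$ depends on two words only. By (14), (16) and approximate commutativity, $T_{\mathbf x'}\Psi_{\mathbf x}$ is, up to $o(1)$, fixed by $T_{\mathbf x}$ and $Q_{\mathbf x\mathbf x'}$ and annihilated by $Q_{\mathbf x'\mathbf x}$. Hence, for large $k$,

$$\langle\Psi_{\mathbf x}|F_{\mathbf x\mathbf x'}|\Psi_{\mathbf x}\rangle\le\frac1{1+\beta}+o(1)\le\frac1\beta . \tag{18}$$

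Moreover,

$$0\le F_{\mathbf x\mathbf x'}\le\beta\,T_{\mathbf x}T_{\mathbf x'}T_{\mathbf x}+T_{\mathbf x'}. \tag{19}$$

*Choice of the Code:* Let $\hat F_{\mathbf x\mathbf x'}$ be the compression of $(\bigotimes_jW_{x_j})^*(\beta F_{\mathbf x\mathbf x'})$ to the admissible subspace, whose dimension $d$ is at most $2^{k(b+\Lambda)}$. Set it to zero if the pair is not good. By (18), $0\le\hat F_{\mathbf x\mathbf x'}\le1$.

Draw $2\lceil2^{kR}\rceil$ words independently and uniformly from the type class, and condition on one of them, $\mathbf x$. By (15) and (19), for large $k$ the sum of $\hat F_{\mathbf x\mathbf x'}$ over the other words has expectation of norm at most $2^{-k\delta}$.

The matrix Chernoff bound [19, Theorem 1.1] states that independent $d\times d$ matrices $0\le F_i\le1$ with $\|\sum_i\mathbb EF_i\|\le\mu\le L$ satisfy

$$\mathbb P\Big(\big\|\sum_iF_i\big\|\ge L\Big)\le d\,(e\mu/L)^L .$$

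Take $L=1+(b+\Lambda)/\delta$, which does not depend on $\beta$. Then $\|\sum_{\mathbf x'}\hat F_{\mathbf x\mathbf x'}\|\le L$ with probability $1-o(1)$.

By the method of types, a random word fails to form a good pair with $\mathbf x$ with probability at most $\mathrm{poly}(k)\,2^{-k(R+\delta)}$. So $\mathbf x$ forms good pairs with all other words with probability $1-o(1)$.

Some draw therefore has at least half of its words with both properties. We keep these words, which only decreases the sums of positive operators above. By (17) and (14), their maximal error is at most $4L/\beta+o(1)$. Since $\beta$ was arbitrary, Proposition 7 follows. ∎

## References

[1] D. Blackwell, L. Breiman, and A. J. Thomasian, "The capacities of certain channel classes under random coding," *Ann. Math. Statist.*, vol. 31, 1960.

[2] I. Csiszár and P. Narayan, "Capacity of the Gaussian arbitrarily varying channel," *IEEE Trans. Inf. Theory*, vol. 37, 1991.

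[3] N. M. Blachman, "On the capacity of a band-limited channel perturbed by statistically dependent interference," *IRE Trans. Inf. Theory*, vol. 8, 1962.

[4] Y. Zhang, S. Vatedka, S. Jaggi, and A. Sarwate, "Quadratically constrained myopic adversarial channels," arXiv:1801.05951.

[5] F. Haddadpour, M. Jafari Siavoshani, M. Bakshi, and S. Jaggi, "On AVCs with quadratic constraints," arXiv:1301.6345.

[6] H. Boche and J. Nötzel, "Positivity, discontinuity, finite resources, and nonzero error for arbitrarily varying quantum channels," *J. Math. Phys.*, vol. 55, 122201, 2014.

[7] H. Boche, M. Cai, and N. Cai, "Message transmission over classical quantum channels with a jammer with side information: Message transmission capacity and resources," arXiv:1801.10550.

[8] J. Nötzel and F. Seitz, "Data transmission over a bosonic arbitrarily varying quantum channel," arXiv:2507.18259.

[9] F. Seitz and J. Nötzel, "Achieving the thermal-loss capacity of jammed bosonic channels with logarithmic shared randomness," arXiv:2612.39397.

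[10] J. Nötzel and F. Seitz, "Entanglement enabled data transmission over an arbitrarily varying channel," arXiv:2605.00132.

[11] J. Nötzel and F. Seitz, "Transmitting correlation for data transmission over the bosonic arbitrarily varying channel," arXiv:2603.02078.

[12] V. Giovannetti, A. S. Holevo, and R. García-Patrón, "A solution of Gaussian optimizer conjecture for quantum channels," *Commun. Math. Phys.*, vol. 334, 2015.

[13] I. Csiszár and J. Körner, "On the capacity of the arbitrarily varying channel for maximum probability of error," *Z. Wahrsch. Verw. Gebiete*, vol. 57, 1981.

[14] A. Winter, "Tight uniform continuity bounds for quantum entropies: Conditional entropy, relative entropy distance and energy constraints," *Commun. Math. Phys.*, vol. 347, 2016.

[15] B. Yurke and D. Stoler, "Generating quantum mechanical superpositions of macroscopically distinguishable states via amplitude dispersion," *Phys. Rev. Lett.*, vol. 57, 1986.

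[16] L. Mandelstam and I. Tamm, "The uncertainty relation between energy and time in non-relativistic quantum mechanics," *J. Phys. (USSR)*, vol. 9, 1945.

[17] M. Koashi and A. Winter, "Monogamy of quantum entanglement and other correlations," *Phys. Rev. A*, vol. 69, 022309, 2004.

[18] M. Hayashi and H. Nagaoka, "General formulas for capacity of classical-quantum channels," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[19] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.
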